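# MULTIPLICATIVE APPROXIMATION TO INDEPENDENCE FOR ASSOCIATED VARIABLES WITH GEOMETRICALLY DECREASING COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman's inequality compares associated variables with independent ones up to an additive error, which is too large for events of exponentially small probability. We prove a version with relative error, for products of nonnegative functions of bounded variation, when the covariances of indicators of half-lines decrease at a sufficiently fast geometric rate. Any geometric rate becomes fast enough once the observations are spaced. It follows that a finite-valued stationary associated sequence with geometrically decreasing covariances is ψ-mixing along every sufficiently spaced subsequence. For a continuous common distribution and geometrically decreasing indicator covariances, a subsample with spacing of order $\log q$, recorded in $q$ equiprobable intervals, has the law of an independent sample up to a factor $e^{\pm1/q}$ per observation. We deduce an inequality of Talagrand's type and exponential rates for the kernel density estimator. These include an $L^1$ rate whose exponent has the optimal order $n/\log(1/h_n)$, when $h_n\to0$ and $nh_n/\log(1/h_n)\to\infty$. Examples in the last section show that the mixing theorem needs both the geometric decrease and the spacing.

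## 1. Introduction

Much of the asymptotic theory for dependent samples proceeds by comparison with independent ones. For association, the form of positive dependence defined by Esary, Proschan and Walkup [11], the comparison depends only on covariances, by the inequalities of Lebowitz [14] and Newman [16]. Consistency of the kernel density estimator in this setting was established by Roussas [17] and by Bagai and Prakasa Rao [4]. Exponential rates proved harder to obtain. Dewan and Prakasa Rao [8] applied Newman's method to generating functions, but the error term then grows exponentially with the sample size. Henriques and Oliveira [12] observed that the covariance condition needed to absorb this error cannot be met. They obtained an exponential rate by using blocks, following Ioannides and Roussas [13]. In their geometric example the exponent is at most of order $(nh_n^3)^{1/2}$, where $h_n$ is the bandwidth.

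Later work improved the bounds for sums. Doukhan and Neumann [9] proved inequalities of Bernstein's type under weak dependence conditions that cover association. Merlevède, Peligrad and Rio [15] came within logarithmic factors of Bernstein's inequality under geometric strong mixing, and noted that their argument uses only covariances of monotone functions. These results leave aside the question underlying [8] and [12]: can the joint law of associated variables be replaced by a product law when the probabilities involved are exponentially small?

We show that it can, after spacing the observations and recording them with finite precision. The main result, Theorem 4.1, is a form of Newman's inequality with relative error, valid under a sufficiently fast geometric decrease of the covariances. It is two-sided, and its factors need not be monotone and may vanish, so they can be indicators of intervals. For a finite-valued stationary associated sequence with any geometric covariance rate, it implies that all sufficiently spaced subsequences are ψ-mixing (Theorem 4.2). This is the strongest of the classical mixing conditions (see Bradley [6]), and it is obtained here from pair covariances, without any Markov or Gibbs assumption.

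For a continuous common distribution, assuming that the covariances of indicators of half-lines decrease geometrically, Theorem 4.3 compares a spaced and discretized subsample with an independent one, for all events at once. We use it to transfer Talagrand's inequality, with a logarithmic loss in the sample size and a discretization term, and then return to the kernel estimator. For bounded densities and kernels of bounded variation we obtain the exponent $nh_n/\log(1/h_n)$, uniformly on the line. For arbitrary densities, with $h_n\to0$ and $nh_n/\log(1/h_n)\to\infty$, we obtain a counterpart of Devroye's $L^1$ theorem [7] with exponent $n/\log(1/h_n)$. The final section shows that this last order is optimal, that no nonincreasing covariance bound slower than geometric gives the mixing theorem, and that no positive covariance bound gives it without spacing.

The proof applies Newman's domination argument with majorants that retain the distant factors of a product, instead of replacing them by their supremum. This bounds the relative covariance across a gap in terms of the relative covariance across a gap twice as long. The lower bounds needed on the way come from an induction modelled on the local lemma of Erdős and Lovász [10]. The closest earlier passage from additive to relative mixing estimates that we know is Alexander's [1], for lattice models. It starts from bounds that are uniform over boundary conditions and uses a property of Markov type, neither of which is assumed here.

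## 2. Definitions and assumptions

Real random variables $X_1,X_2,\dots$ are associated if any two bounded, Borel, coordinatewise nondecreasing functions of $X_1,\dots,X_n$ have nonnegative covariance, for every $n$. Nondecreasing functions of independent variables have this property [11]. We measure dependence by

$$\gamma(k)=\sup_{|i-j|\ge k}\ \sup_{s,t\in\mathbb R}\operatorname{Cov}\big(\mathbf 1_{\{X_i>s\}},\mathbf 1_{\{X_j>t\}}\big),\qquad k\ge1 .$$

A nondecreasing function $v:\mathbb R\to[0,1]$ equals $\int_0^1\mathbf 1_{\{v>s\}}\,ds$, and each set $\{v>s\}$ is a half-line, possibly trivial. Hence, for two such functions and $i\neq j$,

$$\operatorname{Cov}\big(v(X_i),v'(X_j)\big)\le\gamma(|i-j|).\tag{2.1}$$

We shall refer to two assumptions, neither of which includes stationarity.

**(A1)** The variables are associated, and $\gamma(k)\le A\rho^k$ for all $k\ge1$, where $A\ge1$ and $0<\rho<1$.

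**(A2)** The variables have a common law $\mu$, with continuous distribution function.

If the variables are associated and have a common bounded density, the covariances defining $\gamma$ are at most a constant times $\operatorname{Cov}^{1/3}(X_i,X_j)$. See Bagai and Prakasa Rao [3], or (2.1) in [12]. In that case (A1) follows from a geometric decrease of the ordinary covariances.

Inside expectations, functions on $\mathbb R^n$ are evaluated at $(X_1,\dots,X_n)$. We write $\Delta_lU$ for the increment of $U$ when its $l$th argument is increased and the others are held fixed. The notation $U\preceq\Phi$ means that $|\Delta_lU|\le\Delta_l\Phi$ for all such increments. Equivalently, $\Phi+U$ and $\Phi-U$ are nondecreasing.

**Lemma 2.1** (Newman [16]). *Let $X_1,\dots,X_n$ be associated. If $U\preceq\Phi$ and $V\preceq\Psi$ are bounded Borel functions, then $|\operatorname{Cov}(U,V)|\le\operatorname{Cov}(\Phi,\Psi)$.*

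*Proof.* Add the inequalities $\operatorname{Cov}(\Phi+U,\Psi+V)\ge0$ and $\operatorname{Cov}(\Phi-U,\Psi-V)\ge0$. Then repeat with $-V$ in place of $V$. ∎

Suppose the variables take values in a finite set whose points are at least $d$ apart. On that set, the indicator of a half-line agrees with a function of Lipschitz constant $1/d$. By Lemma 2.1, the covariances defining $\gamma$ are then at most $d^{-2}\operatorname{Cov}(X_i,X_j)$. So in this case too a geometric decrease of the ordinary covariances gives (A1), now with the same $\rho$.

For a sequence $Z_1,Z_2,\dots$ put

$$\psi(k)=\sup\left|\frac{\mathbb P(B\cap B')}{\mathbb P(B)\,\mathbb P(B')}-1\right|,$$

the supremum being over all $a$ and all events $B\in\sigma(Z_i:i\le a)$, $B'\in\sigma(Z_j:j\ge a+k)$ of positive probability. The sequence is ψ-mixing if $\psi(k)\to0$.

Given a probability density $K$ and bandwidths $h_n>0$, the kernel estimator is

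$$\widehat f_n(x)=\frac1{nh_n}\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big).$$

It remains to set up the notation for the proof. Write $\operatorname{TV}(w)$ for the total variation of $w$. Fix $n$, a number $0<\eta\le1$, and functions $w_1,\dots,w_n:\mathbb R\to[0,1]$ with $\operatorname{TV}(w_i)\le\eta$. Let $v_i(x)$ be $\eta^{-1}$ times the variation of $w_i$ on $(-\infty,x]$. We regard $w_i$ and $v_i$ as functions of the $i$th coordinate of $\mathbb R^n$, so that

$$0\le v_i\le1,\qquad|\Delta_iw_i|\le\eta\,\Delta_iv_i.\tag{2.2}$$

Set $v_i=0$ for integers $i\notin\{1,\dots,n\}$, and put $\beta=1+\eta$. For $J\subset\{1,\dots,n\}$ and integers $a,b$, define

$$W_J=\prod_{i\in J}w_i,\qquad P_a^J=W_{J\cap(-\infty,a]},\qquad Q_b^J=W_{J\cap[b,\infty)},$$

$$\Phi_a^J=\sum_{i\le a}\beta^{a-i}v_iP^J_{i-1},\qquad\Psi_b^J=\sum_{j\ge b}\beta^{j-b}v_jQ^J_{j+1}.$$

Empty products equal 1.

## 3. Some preliminary results

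Throughout this section $X_1,\dots,X_n$ are associated. The first lemma shows that $\Psi_b^J$ is a majorant of $Q_b^J$, and measures the cost of deleting the factors nearest to $b$.

**Lemma 3.1.** *Let $J\subset\{1,\dots,n\}$.*

*a) The function $\Psi_b^J$ is nondecreasing. If $U$ depends only on the coordinates $l\ge b$ and $|\Delta_lU|\le Q^J_{l+1}\Delta_lv_l$ for these $l$, then $U\preceq\Psi_b^J$. In particular, $Q_b^J\preceq\Psi_b^J$.*

*b) If $m\ge b$, and $J'\subset J$ coincides with $J$ on $[m,\infty)$, then $\Psi_b^J\preceq2\beta^{m-b}\Psi_b^{J'}$.*

*The same statements, with the order of the indices reversed, hold for $\Phi_a^J$ and $P_a^J$.*

*Proof.* We omit $J$ when possible. For $b\le m\le l$, write

$$\Psi_b=\sum_{j=b}^{m-1}\beta^{j-b}v_jQ_{j+1}+\beta^{m-b}\Psi_m .$$

By (2.2), $|\Delta_l(v_jQ_{j+1})|\le\eta\,Q_{l+1}\Delta_lv_l$ when $j<l$. Since $\eta\sum_{j=b}^{m-1}\beta^{j-b}=\beta^{m-b}-1$, we get

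$$\big|\Delta_l\Psi_b-\beta^{m-b}\Delta_l\Psi_m\big|\le(\beta^{m-b}-1)\,Q_{l+1}\Delta_lv_l.\tag{3.1}$$

Take $m=l$ and note that $\Delta_l\Psi_l=Q_{l+1}\Delta_lv_l$. This gives

$$Q_{l+1}\Delta_lv_l\le\Delta_l\Psi_b\le2\beta^{l-b}Q_{l+1}\Delta_lv_l,\qquad b\le l,\tag{3.2}$$

which proves a). Inserting the lower bound in (3.2), applied to $\Psi_m$, into (3.1), we also find

$$\Delta_l\Psi_m\le\Delta_l\Psi_b\le2\beta^{m-b}\Delta_l\Psi_m,\qquad b\le m\le l.\tag{3.3}$$

For b), consider the coordinates separately. If $b\le l<m$, use (3.2) for both sets, together with $Q^J_{l+1}\le Q^{J'}_{l+1}$. If $l\ge m$, use (3.3) for both sets, together with $\Psi_m^J=\Psi_m^{J'}$. ∎

Let $0<\kappa\le1$. We call $I\subset\{1,\dots,n\}$ *κ-regular* if

$$\mathbb EW_J\ge\kappa\,\mathbb EW_{J\setminus\{j\}}\quad\text{whenever }\emptyset\ne J\subset I\text{ and }j\in\{\min J,\max J\}.\tag{3.4}$$

All these expectations are then positive, and we may define

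$$D_I(k)=\sup\left\{\frac{\operatorname{Cov}(\Phi_a^J,\Psi_b^J)}{\mathbb EP_a^J\;\mathbb EQ_b^J}\ :\ J\subset I,\ b-a\ge k\right\},\qquad k\ge1 .$$

The numerator vanishes unless $1\le a<b\le n$. Thus $D_I(k)$ is finite, and it is zero for $k\ge n$. By Lemmas 2.1 and 3.1, for nonempty $R,S\subset I$,

$$\left|\frac{\mathbb E(W_RW_S)}{\mathbb EW_R\;\mathbb EW_S}-1\right|\le D_I(k)\qquad\text{if }\min S-\max R\ge k.\tag{3.5}$$

The following recursion is the central step.

**Lemma 3.2.** *Let $I$ be κ-regular and put $M=\beta^{12}\kappa^{-8}$. Then, for every $k\ge1$,*

$$D_I(k)\le96\,k^2M^k\big(\gamma(k)+D_I(2k)\big).$$

*Proof.* Fix $J\subset I$ and $a,b$ with $b-a\ge k$. Put

$$s=2k,\qquad D=D_I(s),\qquad J'=J\setminus(a-2s,\,b+2s),\qquad P=P^J_{a-2s},\qquad Q=Q^J_{b+2s}.$$

A prime will indicate that $J'$ is used instead of $J$. Note that $P'_c=P$ for $a-2s\le c<b+2s$, and $Q'_c=Q$ for $a-2s<c\le b+2s$.

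Lemmas 3.1 b) and 2.1 give

$$\operatorname{Cov}(\Phi_a^J,\Psi_b^J)\le4\beta^{4s}\operatorname{Cov}(\Phi_a',\Psi_b').\tag{3.6}$$

Applying (3.4) at most $2s$ times on each side gives

$$\mathbb EP\;\mathbb EQ\le\kappa^{-4s}\,\mathbb EP_a^J\;\mathbb EQ_b^J.\tag{3.7}$$

Now decompose $\Phi'_a=U+\beta^s\Phi'_{a-s}$ and $\Psi'_b=V+\beta^s\Psi'_{b+s}$, where

$$U=\sum_{a-s<i\le a}\beta^{a-i}Pv_i,\qquad V=\sum_{b\le j<b+s}\beta^{j-b}v_jQ .$$

By bilinearity,

$$\begin{aligned}\operatorname{Cov}(\Phi'_a,\Psi'_b)={}&\operatorname{Cov}(U,V)+\beta^s\operatorname{Cov}(\Phi'_{a-s},\Psi'_b)+\beta^s\operatorname{Cov}(\Phi'_a,\Psi'_{b+s})\\&-\beta^{2s}\operatorname{Cov}(\Phi'_{a-s},\Psi'_{b+s}).\end{aligned}$$

The last covariance is nonnegative by association. The two middle ones involve gaps longer than $s$. Hence

$$\operatorname{Cov}(\Phi'_a,\Psi'_b)\le\operatorname{Cov}(U,V)+2\beta^sD\,\mathbb EP\,\mathbb EQ.\tag{3.8}$$

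For $a-s<i\le a$ and $b\le j<b+s$ we have the identity

$$\begin{aligned}\operatorname{Cov}(Pv_i,v_jQ)={}&\mathbb EP\,\mathbb EQ\operatorname{Cov}(v_i,v_j)+\operatorname{Cov}(Pv_iv_j,Q)+\mathbb EQ\operatorname{Cov}(P,v_iv_j)\\&-\mathbb Ev_j\,\mathbb EQ\operatorname{Cov}(P,v_i)-\mathbb E(Pv_i)\operatorname{Cov}(v_j,Q).\end{aligned}$$

Each of the last four covariances involves a gap longer than $s$, and is bounded through Lemmas 3.1 a) and 2.1 as follows.

- We have $Pv_iv_j\preceq\Phi'_j$ and $Q\preceq\Psi'_{b+2s}$. Thus $|\operatorname{Cov}(Pv_iv_j,Q)|\le D\,\mathbb EP\,\mathbb EQ$.
- With $J^-=J\cap(-\infty,a-2s]$, we have $P\preceq\Phi^{J^-}_{a-2s}$, $v_iv_j\preceq\Psi_i^{J^-}$, $v_i\preceq\Psi_i^{J^-}$ and $Q_i^{J^-}=1$. Thus $|\operatorname{Cov}(P,v_iv_j)|$ and $|\operatorname{Cov}(P,v_i)|$ are at most $D\,\mathbb EP$.
- Symmetrically, using $J\cap[b+2s,\infty)$, we get $|\operatorname{Cov}(v_j,Q)|\le D\,\mathbb EQ$.

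Using (2.1) for the first term and summing over $i$ and $j$, we obtain

$$\operatorname{Cov}(U,V)\le s^2\beta^{2s}\big(\gamma(k)+4D\big)\,\mathbb EP\,\mathbb EQ .$$

Together with (3.6)–(3.8), this yields $D_I(k)\le24s^2\beta^{6s}\kappa^{-4s}(\gamma(k)+D)$, which is the assertion. ∎

The recursion is solved from long gaps to short ones, so the resulting bound does not involve $n$.

**Lemma 3.3.** *In the situation of Lemma 3.2, suppose that $\gamma(k)\le A\rho^k$ for all $k\ge1$, and that $768\,k^2(M^2\rho)^k\le1$ for all $k\ge k_0$. Then*

$$D_I(k)\le192\,A\,k^2(M\rho)^k,\qquad k\ge k_0 .$$

*Proof.* We use downward induction on $k$, the claim being trivial for $k\ge n$. If it holds at $2k$, where $k\ge k_0$, then $D_I(2k)\le768Ak^2(M\rho)^{2k}\le A\rho^k$. Lemma 3.2 now gives the claim at $k$. ∎

## 4. Main results

Regularity is a lower bound on joint expectations, which is part of what we want to prove. When the covariances are small enough, it follows from Lemma 3.3 itself. For $w\ge0$ write $\|w\|=\max(\sup w,\operatorname{TV}(w))$. The numerical constants below have not been optimized.

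**Theorem 4.1.** *Let $X_1,\dots,X_n$ be associated. Let $w_1,\dots,w_n$ be nonnegative functions of bounded variation such that $\mathbb Ew_i(X_i)\ge\delta\|w_i\|>0$ for some $\delta\in(0,1]$. Put $\Lambda=(12/\delta)^8$, and suppose that*

$$\gamma(k)\le\theta^k\quad(k\ge1),\qquad\text{where }0<\theta\le\Lambda^{-2}.$$

*Then every product $W_J=\prod_{i\in J}w_i(X_i)$ has positive expectation. Moreover, for nonempty $R,S\subset\{1,\dots,n\}$ with $\min S-\max R\ge k\ge1$,*

$$\left|\frac{\mathbb E(W_RW_S)}{\mathbb EW_R\;\mathbb EW_S}-1\right|\le(\Lambda\theta)^k.\tag{4.1}$$

*In particular,*

$$(1-\Lambda\theta)^{n-1}\le\frac{\mathbb E\prod_{i=1}^nw_i(X_i)}{\prod_{i=1}^n\mathbb Ew_i(X_i)}\le(1+\Lambda\theta)^{n-1}.\tag{4.2}$$

*Proof.* By homogeneity we may assume $\|w_i\|=1$. Take $\eta=1$ and $\kappa=\delta/2$, so that $M=2^{20}\delta^{-8}\le\Lambda/192$. Then $M^2\theta\le192^{-2}$, and Lemma 3.3 applies with $A=1$, $\rho=\theta$ and $k_0=1$. For every κ-regular set $I$ it gives

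$$D_I(k)\le192k^2(M\theta)^k\le(\Lambda\theta)^k.\tag{4.3}$$

We prove the inequality in (3.4) for every nonempty $J$, by induction on its size. Suppose it holds for all smaller sets, and let $j=\max J$; the case $j=\min J$ is symmetric. The set $I=J\setminus\{j\}$ is κ-regular by the induction hypothesis. We have $W_I=P^I_{j-1}\preceq\Phi^I_{j-1}$. Since $Q^I_l=1$ for $l\ge j$, we also have $w_j\preceq\Psi_j^I$. By (4.3),

$$|\operatorname{Cov}(W_I,w_j)|\le\Lambda\theta\,\mathbb EW_I\le\frac\delta2\,\mathbb EW_I .$$

Therefore $\mathbb EW_J\ge(\mathbb Ew_j-\delta/2)\,\mathbb EW_I\ge\kappa\,\mathbb EW_I$, which completes the induction.

So $\{1,\dots,n\}$ is κ-regular, and (4.1) follows from (3.5) and (4.3). Adding one factor at a time gives (4.2). ∎

We first apply these estimates to sequences with finitely many values. For $0<\varepsilon\le1$, the *ε-noisy version* of such a sequence keeps each term with probability $\varepsilon$, and otherwise replaces it by a value drawn uniformly from the set of values. All these choices are independent of each other and of the sequence.

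**Theorem 4.2.** *Let $X_1,X_2,\dots$ be strictly stationary and associated, taking finitely many values, each with positive probability. Suppose that $\operatorname{Cov}(X_1,X_{k+1})=O(\rho^k)$ for some $\rho\in(0,1)$.*

*a) There are constants $C$ and $p_0$, with $C\rho^{p_0}<1$, such that for $p\ge p_0$ every subsequence whose indices are at least $p$ apart is ψ-mixing, with*

$$\psi(k)\le(C\rho^p)^k,\qquad k\ge1 .$$

*b) Suppose that, given the values of any finite number of other terms, each term takes each value with conditional probability at least $\kappa_0>0$. If $\rho\le(\kappa_0/6)^{16}$, the whole sequence is ψ-mixing at a geometric rate.*

*c) For all sufficiently small $\varepsilon>0$, the ε-noisy version of the whole sequence is ψ-mixing at a geometric rate.*

*Proof.* As noted in Section 2, (A1) holds with the given $\rho$. It is enough to bound the ratio defining $\psi(k)$ for events that prescribe the values $y_i$ of finitely many terms. Indeed, an inequality $|\mathbb P(B\cap B')-\mathbb P(B)\mathbb P(B')|\le c\,\mathbb P(B)\mathbb P(B')$ is preserved under disjoint unions and limits in each event.

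a) Take $w_i=\mathbf 1_{\{y_i\}}$, for which $\|w_i\|\le2$, and $\delta=\frac12\min_y\mathbb P(X_1=y)$. The coefficients $\gamma$ of the subsequence are at most $A\rho^{pk}\le(A\rho^p)^k$. Choose $p_0$ with $A\rho^{p_0}\le\Lambda^{-2}$. Then (4.1) gives the claim with $C=\Lambda A$.

b) Take $w_i=\frac12\mathbf 1_{\{y_i\}}$, $\eta=1$ and $\kappa=\kappa_0/2$. Every set is κ-regular by hypothesis, and $M^2\rho=2^{40}\kappa_0^{-16}\rho<1$. Lemma 3.3 and (3.5) give $\psi(k)\le192Ak^2(M\rho)^k$ for all large $k$.

c) Let there be $q$ values, and put $u=q\varepsilon/(1-\varepsilon+q\varepsilon)$. Given the original sequence, the noisy terms are independent. The $i$th one equals $y_i$ with probability proportional to $w_i(X_i)$, where $w_i=1-u+u\mathbf 1_{\{y_i\}}$. For small $\varepsilon$ we may take $\eta=2u$ and $\kappa=1-u$. Then $M\to1$ as $\varepsilon\to0$, so eventually $M^2\rho<1$, and we conclude as in b). ∎

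Covariances of bounded variables are at most a constant times the corresponding coefficient $\psi$. So the conclusion of a), with $k=1$, implies $\operatorname{Cov}(X_1,X_{p+1})=O(\rho^p)$. For finite-valued stationary associated sequences, the hypothesis and the conclusion of a) are therefore equivalent.

We turn to continuous distributions. Under (A2), for an integer $q\ge2$, divide the line into $q$ intervals of $\mu$-measure $1/q$, which we call cells. Let $Y_i\in\{1,\dots,q\}$ label the cell containing $X_i$.

**Theorem 4.3.** *Assume (A1). There is $C_0>0$, depending only on $A$ and $\rho$, with the following property. Let $q\ge2$, let $i_1<\dots<i_r$ be at least $C_0\log q$ apart, and let $B_1,\dots,B_r$ be intervals with $\mathbb P(X_{i_s}\in B_s)\ge1/q$. Then*

$$e^{-r/q}\le\frac{\mathbb P(X_{i_1}\in B_1,\dots,X_{i_r}\in B_r)}{\prod_{s=1}^r\mathbb P(X_{i_s}\in B_s)}\le e^{r/q}.\tag{4.4}$$

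*If (A2) also holds, and $Y^*$ is uniform on $\{1,\dots,q\}^r$, then for every function $H\ge0$,*

$$e^{-r/q}\,\mathbb EH(Y^*)\le\mathbb EH(Y_{i_1},\dots,Y_{i_r})\le e^{r/q}\,\mathbb EH(Y^*).\tag{4.5}$$

*Proof.* Take $w_s=\mathbf 1_{B_s}$ and $\delta=1/(2q)$, so that $\Lambda=(24q)^8$. Choose $C_0$ such that $A\rho^{C_0\log q}\le\Lambda^{-2}$ for all $q\ge2$. The subsequence then satisfies the hypothesis of Theorem 4.1 with $\theta=\Lambda^{-2}$. Since $\Lambda\theta\le1/(2q)$, (4.2) implies (4.4). Multiplying by $H$ and summing over all choices of cells gives (4.5). ∎

There is no additive remainder in (4.5), so it can be used for arbitrarily small probabilities. To reach the whole sample, we split it into spaced subsamples.

Let $\mathcal G$ be a countable class of Borel functions with values in $[0,1]$, and put

$$Z_n=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(X_i)-\mathbb Eg(X_1)\Big|,\qquad\sigma^2=\sup_{g\in\mathcal G}\operatorname{Var}g(X_1).$$

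Let $Z_r^*$ be the same statistic for $r$ independent observations from $\mu$. Let $\omega(q)$ be the supremum of $|g(x)-g(x')|$ over $g\in\mathcal G$ and points $x,x'$ of the support of $\mu$ that lie in the same cell.

**Theorem 4.4.** *Assume (A1) and (A2). Let $q\ge2n$, suppose that $p=\lceil C_0\log q\rceil\le n$, and put $r=\lfloor n/p\rfloor$. Then, for every $t\ge0$,*

$$\mathbb P\Big(Z_n>t+\omega(q)+\frac1r\Big)\le2p\;\mathbb P(Z_r^*>t).\tag{4.6}$$

*In particular, for every $x\ge1$,*

$$\mathbb P\Big(Z_n>2\,\mathbb EZ_r^*+\sigma\sqrt{\frac{2x}r}+\frac{3x}r+\omega(q)\Big)\le2p\,e^{-x}.\tag{4.7}$$

*Proof.* Split $\{1,\dots,pr\}$ into residue classes modulo $p$, and let $Z^{(c)}$ be the statistic computed from class $c$. Fewer than $p\le n/r$ observations are left over, so $Z_n\le\max_cZ^{(c)}+1/r$.

Within one class, replace each observation by a new draw from $\mu$ conditioned on its cell, independently given the labels. This changes $Z^{(c)}$ by at most $\omega(q)$. If the labels were distributed as $Y^*$, the new observations would be independent with law $\mu$. So by (4.5) the new statistic exceeds $t$ with probability at most $e^{r/q}\,\mathbb P(Z_r^*>t)\le2\,\mathbb P(Z_r^*>t)$. Summing over the classes proves (4.6).

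Bousquet's version [5] of Talagrand's inequality states that

$$\mathbb P\Big(Z_r^*>\mathbb EZ_r^*+\sqrt{\frac{2x(\sigma^2+2\,\mathbb EZ_r^*)}r}+\frac x{3r}\Big)\le e^{-x},\qquad x>0.$$

The square root is at most $\sigma\sqrt{2x/r}+\mathbb EZ_r^*+x/r$, and (4.7) follows. ∎

For example, suppose that $\mu$ is carried by an interval on which its density is bounded below, and that the Lipschitz constants in $\mathcal G$ are bounded by a power of $n$. Taking $q$ to be a larger power makes $\omega(q)\le1/n$ for large $n$, while $r$ is of order $n/\log n$.

For the kernel estimator, the precision need only be matched to the bandwidth. This is done in the next lemma.

**Lemma 4.5.** *Assume (A1) and (A2). There is $c_0>0$, depending only on $A$ and $\rho$, such that the following holds. If $|g|\le1$, $\mathbb E|g(X_1)|\le s$, and $\operatorname{TV}(g)\le V$ with $V\ge1$, then for $0<t\le1$,*

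$$\mathbb P\Big(\frac1n\sum_{i=1}^ng(X_i)-\mathbb Eg(X_1)>t\Big)\le\exp\Big(-\frac{c_0\,nt^2}{(s+t)\log(2V/t)}\Big).$$

*Proof.* We may assume $s\le1$. Take $q=\lceil64V/t^2\rceil$ and $p=\lceil C_0\log q\rceil$. Let $G_i$ be the supremum of $g$ on the cell containing $X_i$. Then

$$g(X_i)\le G_i,\qquad\mathbb EG_i-\mathbb Eg(X_i)\le V/q\le t/2,\qquad\mathbb EG_i^2\le\mathbb E|G_i|\le s+t .$$

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\log\mathbb Ee^{\lambda(G_i-\mathbb EG_i)}\le\lambda^2(s+t)$ for $0\le\lambda\le1$. Hölder's inequality over the residue classes modulo $p$, followed by (4.5) in each class, gives

$$\log\mathbb E\exp\Big(\frac\lambda p\sum_{i=1}^n(G_i-\mathbb EG_i)\Big)\le\frac np\Big(\lambda^2(s+t)+\frac1q\Big).$$

On the event in the statement, the sum exceeds $nt/2$. Choose $\lambda=t/(4(s+t))$, and note that $1/q\le t^2/(32(s+t))$. Markov's inequality bounds the probability by $\exp\big(-nt^2/(32p(s+t))\big)$. Finally, $p$ is at most a constant times $\log(2V/t)$. ∎

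**Theorem 4.6.** *Assume (A1), and let the variables have a common density $f$.*

*a) If $f\le B$ and $V=\operatorname{TV}(K)<\infty$, then for every $n$ and $0<\varepsilon\le V/h_n$,*

$$\mathbb P\Big(\sup_{x\in\mathbb R}\big|\widehat f_n(x)-\mathbb E\widehat f_n(x)\big|>\varepsilon\Big)\le\frac{8V}{\varepsilon h_n}\exp\Big(-\frac{c_0\,nh_n\varepsilon^2}{4V(B+\varepsilon)\log\big(4V/(\varepsilon h_n)\big)}\Big).$$

*b) Let $f$ and $K$ be arbitrary probability densities. If $h_n\to0$ and $nh_n/\log(1/h_n)\to\infty$, then for $0<\varepsilon<2$,*

$$\limsup_{n\to\infty}\frac{\log(1/h_n)}n\,\log\mathbb P\Big(\int|\widehat f_n-f|>\varepsilon\Big)\le-\frac{c_0\varepsilon^2}{32}.$$

*Proof.* Write $h=h_n$, and let $\mu_n$ be the empirical measure.

a) Decompose $K/V=K_1-K_2$, with $K_1$ and $K_2$ nondecreasing from $0$ to $1/2$. Put $g_{a,x}(u)=K_a((x-u)/h)$, extended by limits to $x=\pm\infty$, and $g_x=g_{1,x}-g_{2,x}$. Let $t=\varepsilon h/(2V)$ and $N=\lceil1/t\rceil$.

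The function $x\mapsto\int(g_{1,x}+g_{2,x})\,d\mu$ is continuous and nondecreasing from 0 to 1. Choose points $-\infty=x_0<\dots<x_N=\infty$ at which it takes the values $j/N$. For $x_{j-1}\le x\le x_j$,

$$l_j:=g_{1,x_{j-1}}-g_{2,x_j}\ \le\ g_x\ \le\ g_{1,x_j}-g_{2,x_{j-1}}=:u_j,\qquad\int(u_j-l_j)\,d\mu\le t .$$

The functions $u_j$ and $l_j$ are bounded by 1, have total variation at most 1, and have $L^1(\mu)$ norm at most $Bh/V+t$.

On the event considered, $|\int g_x\,d(\mu_n-\mu)|>2t$ for some $x$. Hence one of the $2N\le4/t$ functions $u_j,-l_j$ has integral greater than $t$ with respect to $\mu_n-\mu$. Apply Lemma 4.5 to each of them and add the bounds.

b) As in [7], we reduce the problem to a finite partition. Put $K_h=h^{-1}K(\cdot/h)$. For large $n$, $\int|K_h*f-f|\le\varepsilon/10$. Choose $R$ and $\tau>0$ such that

$$\mu\big(\mathbb R\setminus[-R,R)\big)\le\frac\varepsilon{10},\qquad\int|K(x-u)-K(x)|\,dx\le\frac\varepsilon{10}\quad\text{for }|u|\le\tau .$$

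Divide $[-R,R)$ into $\lceil2R/(\tau h)\rceil$ equal intervals. With the two remaining half-lines, they form a partition $B_1,\dots,B_m$.

Moving the mass of each bounded interval to its left endpoint changes each of $K_h*\mu_n$ and $K_h*\mu$ by at most $\varepsilon/10$ in $L^1$. On the half-lines, use $\mu_n(B_j)+\mu(B_j)\le|\mu_n(B_j)-\mu(B_j)|+2\mu(B_j)$. We obtain

$$\int|\widehat f_n-f|\le\frac\varepsilon2+\sum_{j=1}^m|\mu_n(B_j)-\mu(B_j)| .$$

The sum equals $2\max_E(\mu_n(E)-\mu(E))$, where $E$ ranges over the $2^m$ unions of the $B_j$. Each $\mathbf 1_E$ has total variation at most $m$. Lemma 4.5, with $s=1$ and $t=\varepsilon/4$, gives

$$\mathbb P\Big(\int|\widehat f_n-f|>\varepsilon\Big)\le2^m\exp\Big(-\frac{c_0\,n\varepsilon^2}{32\log(8m/\varepsilon)}\Big).$$

The result follows because $m=o(n/\log(1/h))$ and $\log(8m/\varepsilon)\sim\log(1/h)$. ∎

## 5. Some examples

We now examine the restrictions in the preceding results. The first two examples show that Theorem 4.2 a) needs both the geometric rate and the spacing. All the sequences below are indexed by $\mathbb Z$, and they are associated because they are nondecreasing functions of independent variables.

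**Theorem 5.1.** *Let $0<c(k)\le1$ for $k\ge1$.*

*a) Suppose that $c$ is nonincreasing and $\liminf_kk^{-1}\log(1/c(k))=0$. There is a strictly stationary associated binary sequence with $\operatorname{Cov}(X_0,X_k)\le c(k)$ such that $(X_{pi})_i$ is not ψ-mixing for any $p\ge1$. No ε-noisy version of these subsequences is ψ-mixing either.*

*b) However fast $c$ decreases, there is a strictly stationary associated binary sequence with $\operatorname{Cov}(X_0,X_k)\le c(k)$ that is not ψ-mixing.*

*Proof.* In both constructions, certain finite subsets of $\mathbb Z$ are declared active independently, and $X_i=1$ when $i$ belongs to an active set. Let $\alpha$ be the probability that some active set contains both $0$ and $k$. Then $\mathbb P(X_0=0)\,\mathbb P(X_k=0)=(1-\alpha)\,\mathbb P(X_0=X_k=0)$, so $\operatorname{Cov}(X_0,X_k)\le\alpha$.

a) Choose increasing integers $\ell_j\ge j^2$, $j\ge1$, with $\log(1/c(\ell_j))=o(\ell_j)$. Activate each block of $\ell_j$ consecutive integers with probability $a_j=2^{-j-1}c(\ell_j)/\ell_j$. Then

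$$\mathbb P(X_0=1)\le\frac12,\qquad\operatorname{Cov}(X_0,X_k)\le\sum_{j:\,\ell_j>k}\ell_ja_j\le c(k),$$

while $X_1=\dots=X_{\ell_j}=1$ with probability at least $a_j=e^{-o(\ell_j)}$.

Let $(Z_i)$ be the ε-noisy version of $(X_i)$, the case $\varepsilon=1$ being the sequence itself. Suppose that $(Z_{pi})_i$ has $\psi(k)\le\varepsilon/2$ for some $k$. Since $\mathbb P(Z_0=1)\le1/2$, taking $r=\lfloor\ell_j/(pk)\rfloor$ gives

$$a_j\Big(\frac{1+\varepsilon}2\Big)^r\le\mathbb P(Z_{pk}=Z_{2pk}=\dots=Z_{rpk}=1)\le\Big(\frac{1+\varepsilon/2}2\Big)^r .$$

This is impossible for large $j$.

b) Choose $0<a_j\le c(2^j)$, $j\ge1$, with $a_1\le1/32$ and $a_{j+1}\le a_j/2$. Activate each pair $\{i,i+2^j\}$ with probability $a_j$. The covariance bound holds, and $\mathbb P(X_0=1)\le1/8$.

For $j\ge2$, let $B_j$ be the event that $X_0=1$ and $X_{\pm2^l}=0$ for $1\le l<j$. It is the intersection of two independent events of positive probability. The first is that no pair meeting these points $\pm2^l$ is active. The second is that some pair $\{0,\pm2^l\}$ with $l\ge j$ is active. Consequently

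$$\mathbb P(X_{2^j}=1\mid B_j)\ge\frac{a_j}{2\sum_{l\ge j}a_l}\ge\frac14 .$$

Thus $\psi(2^{j-1})\ge1$ for all $j\ge2$. ∎

For continuous distributions we use the autoregression discussed by Andrews [2],

$$X_i=\sum_{j\ge0}2^{-j-1}\xi_{i-j},\tag{5.1}$$

where the $\xi_i$ are independent and uniform on $\{0,1\}$. Here $X_i$ is uniform on $[0,1]$ and $\operatorname{Cov}(X_0,X_k)=2^{-k}/12$, so (A1) and (A2) hold.

Since $X_i$ is almost surely a function of $X_{i+p}$, no spacing gives a comparison like (4.5) for the exact observations. Moreover, if $q=2^m$ and $p<m$, the cell of $X_{i+p}$ determines the first binary digit of $X_i$. Some pairs of cells then have probability zero. So the spacing in Theorem 4.3 must be at least of order $\log q$.

The same sequence shows that the logarithm in Theorem 4.6 b), which is absent for independent samples [7], cannot be removed.

**Theorem 5.2.** *Consider the sequence (5.1). Let $K$ be any probability density, and suppose that $h_n\to0$ and $n/\log(1/h_n)\to\infty$. Then, for $0<\varepsilon<2$,*

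$$\liminf_{n\to\infty}\frac{\log(1/h_n)}n\,\log\mathbb P\Big(\int|\widehat f_n-f|>\varepsilon\Big)>-\infty .$$

*Proof.* Put $\tau=(2-\varepsilon)/20$, $m=\lfloor\frac12\log_2(1/h_n)\rfloor$ and $b=(\tau m)^{-1/2}$. Take $n$ so large that $b<1/2$. Let $E\subset[0,1]$ be the union of the dyadic intervals of length $2^{-m}$ whose $m$ binary digits have sum greater than $m(1+b)/2$. By Chebyshev's inequality, $E$ has Lebesgue measure at most $\tau$.

Let $\mathbb P'$ be the law under which the $\xi_i$ are independent with mean $\frac12+b$. Chebyshev's inequality gives $\mathbb P'(X_i\notin E)\le\tau$. By Markov's inequality, the event $G=\{\mu_n(E)\ge1-2\tau\}$ has $\mathbb P'(G)\ge1/2$. Up to null sets, $G$ depends on fewer than $n+m$ of the $\xi_i$. Applying the Cauchy–Schwarz inequality to their likelihood ratio, we get

$$\mathbb P(G)\ge\frac14(1+4b^2)^{-(n+m)}\ge\frac14\exp\Big(-\frac{4(n+m)}{\tau m}\Big).\tag{5.2}$$

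Let $E^+$ be the set of points within distance $2^{-m}$ of $E$. Its Lebesgue measure is at most $3\tau$. Since $2^{-m}/h_n\to\infty$, on $G$ and for large $n$ we have

$$\int_{E^+}\widehat f_n\ge(1-2\tau)\int_{|u|\le2^{-m}/h_n}K(u)\,du\ge1-3\tau .$$

Hence $\int|\widehat f_n-f|\ge2(1-6\tau)>\varepsilon$ on $G$, and (5.2) completes the proof. ∎
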